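\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\SFF}{\mathrm{SFF}}
\newcommand{\LSFF}{\mathrm{LSFF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sH}{\mathsf H}
\newcommand{\sL}{\mathsf L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}

\title{The Nonperturbative Loschmidt Spectral Form Factor\\ of a Diffusive Large-$q$ Floquet Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Loschmidt Spectral Form Factor (LSFF) of Winer and Swingle measures how much of the fine structure of a spectrum survives a perturbation. In diffusive systems, its second-order decay rate for a single defect diverges with system size in one and two dimensions. We determine the rate nonperturbatively, with proofs, in a local Floquet model with a diffusing charge, in the limits of large local dimension and continuous time. On any bounded-degree graph, consider a potential defect of strength $\epsilon$ at large effective resistance $R$ from the sites where charge can leak. For $\epsilon$ of order $1/R$ the late-time rate is $\varphi(\epsilon R)/R$, where $\varphi$ is explicit and has a Lee--Yang edge singularity at $0.6627\ldots$. For $\epsilon$ of order one it is $\pi^2/(16R)$, which inverts the perturbative dependence on geometry. These limits hold locally in $L^1$ over the defect strength, and the Loschmidt echo has the same limits. Weak extended potentials in boxes of any dimension are governed in the same sense by a sine-Gordon action. Before the Thouless time, on large half-filled tori in one and two dimensions, the LSFF and the echo separate. For most defect strengths the normalized LSFF decays no faster than a power, while the echo decays at least as a stretched exponential.
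\end{abstract}

\section{Introduction}

For two Floquet operators $U_1,U_2$ drawn from a joint ensemble, the Loschmidt Spectral Form Factor is
\begin{equation}
\LSFF(T)=\overline{\tr(U_1^{-T})\,\tr(U_2^{T})},
\end{equation}
with the bar standing for the average. When $U_1=U_2$ it is the ordinary spectral form factor (SFF). Its single-trace relative is the averaged Loschmidt echo amplitude $\overline{\tr(U_1^{-T}U_2^T)}/\tr 1$.

Winer and Swingle~\cite{WS} introduced the LSFF, for Hamiltonians, to decide when two similar systems have independent spectra. From a cumulant expansion they concluded that $\LSFF/\SFF$ decays exponentially, at the same rate as the echo, and that one defect produces a rate independent of system size. Their hydrodynamic calculation shows where this picture may fail. If the defect couples to a diffusing density, the second-order rate is proportional to $\epsilon^2R$, where $R$ is the diagonal Green function of the Laplacian. For a defect at position $x_0$ in an interval of length $L$ they found the factor
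\begin{equation}\label{eq:R1d}
R=\frac{x_0(L-x_0)}{L}.
\end{equation}
In two dimensions $R$ grows like $\log L$. In both cases the expansion gives no control over a fixed defect in a large system.

We solve this problem in a Floquet model with a diffusing charge. All our results are for this model, after the limits of large local dimension $q$ and continuous time $t$. There are three.
\begin{enumerate}
\item For weak potentials in a box of any dimension with a leaky boundary, the late-time rate is the analytic continuation of the minimum of a sine-Gordon action (Theorem~\ref{thm:general}).
\item For one defect on any bounded-degree graph with leaks, as $R\to\infty$, the late-time rate is
\begin{equation}
\Gamma\simeq\frac{\varphi(\epsilon R)}{R}\quad(\epsilon\sim1/R),\qquad\qquad
\Gamma\simeq\frac{\pi^2}{16R}\quad(|\epsilon|\gg R^{-1/2})
\end{equation}
(Theorem~\ref{thm:defect}). The function $\varphi$ does not depend on the graph. It begins as $\varphi(\gamma)\approx\gamma^2/4$, which is the second-order answer, and it is singular at $\gamma_c=0.6627\ldots$.
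\item On half-filled tori in $d=1,2$, with $L\to\infty$ taken before $t\to\infty$, the ratio $\LSFF/\SFF$ for one defect of typical strength is bounded below by a power of $t$. The echo is at most $e^{-ct^{1/3}}$ (Theorem~\ref{thm:early}).
\end{enumerate}
The first two results also hold for the echo. They are $L^1$ statements in the strength of the perturbation. Locally uniform convergence is impossible, because beyond $\gamma_c$ the zeros of the LSFF become dense.

The next two subsections define the model and discuss earlier work. Section~\ref{sec:formula} proves the general formula, Section~\ref{sec:defect} treats a single defect, and Section~\ref{sec:early} treats times before the Thouless time. Section~\ref{sec:conclusion} lists open questions. The large-$q$ limit is in Appendix~\ref{app:q}.

\subsection{Floquet Systems and Form Factors}

Let $\Lambda$ be a finite connected graph with at least two sites and degrees bounded by a fixed number $\Delta$. Let $\partial\subset\Lambda$ be a set of \emph{leaks}, where charge is not conserved. Each site carries a qubit, with charge $n_x\in\{0,1\}$, and a $q$-level system. We write $n(h)=\sum_xh_xn_x$.

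For each edge $xy$ and each value of $(n_x,n_y)$, draw an independent Haar unitary on the two $q$-level systems. Let $G_{xy}$ apply the unitary selected by the charges. Fix an order of the edges and a potential $\epsilon\in\mathbb R^\Lambda$, and set
\begin{equation}
U_1=e^{-i\sqrt\tau J}\prod_{xy}G_{xy},\qquad U_2=U_1e^{-i\tau n(\epsilon)},\qquad
J=\sum_{xy}(\sigma_x^+\sigma_y^-+\sigma_x^-\sigma_y^+)+\sum_{x\in\partial}F_x .
\end{equation}
Here $F_x$ flips the qubit at $x$. The same gates are used in every period.

Let $S_{xy}$ exchange two qubits, and define
\begin{equation}
\sH=\sum_{xy}(1-S_{xy})+\sum_{x\in\partial}(1-F_x)=\sum_b\sH_b .
\end{equation}
The index $b$ runs over edges and leaks, which together we call \emph{links}. The operator $-\sH$ generates the symmetric exclusion process, and $\sH$ is also a Heisenberg ferromagnet. For $h\in\mathbb C^\Lambda$ put
\begin{equation}
\cK(h)=\frac{\tr e^{-t(\sH+n(h))}}{\tr e^{-t\sH}},\qquad
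\cA(h)=\langle+|e^{-t(\sH+n(h))}|+\rangle ,
\end{equation}
where $|+\rangle$ is the normalized constant vector.

\begin{proposition}\label{prop:q}
Fix $\Lambda,\epsilon,t$ and put $\tau=t/T$. As $q\to\infty$, the traces $\tr U_1^T$ and $\tr U_2^T$ converge to a circular complex Gaussian pair. If then $T\to\infty$, the ratio $\LSFF/\SFF$ converges to $\cK(i\epsilon)$ and the echo amplitude converges to $\cA(i\epsilon)$. When $\partial$ is empty the same holds within each sector of total charge, with $|+\rangle$ the constant unit vector of that sector.
\end{proposition}

Thus $\cK(i\epsilon)$ is the correlation coefficient of two Gaussian variables, and it measures their dependence completely. We write $\cZ$ for either $\cK$ or $\cA$. Since $e^{-t\sH}$ has nonnegative entries,
\begin{equation}\label{eq:FK}
\cZ(h)=\mathbb E\exp\Big(-\int_0^t\sum_xh_xn_x(s)\,ds\Big).
\end{equation}
The expectation is over time-periodic histories of the exclusion process for $\cK$, and over stationary histories for $\cA$. In particular $|\cZ(h)|\le1$ when all $\re h_x\ge0$. We will often average over perturbation strengths with the Cauchy law
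\[
P_a(d\epsilon)=\frac{a\,d\epsilon}{\pi(a^2+\epsilon^2)},\qquad a>0 .
\]

\subsection{Motivations and Earlier Work}

The LSFF is the time-domain form of parametric level correlations~\cite{SA}. Decorrelation theorems are known for mean-field random matrices~\cite{CES,Kol}, which have no slow spatial modes. The role of such modes in the SFF was worked out in~\cite{FCDC,RP,WShydro}. The reduction to an exclusion process is due to~\cite{FCDC,RP}, and Proposition~\ref{prop:q} adapts the large-$q$ argument of~\cite{CDC}.

For real $h$, equation~\eqref{eq:FK} is the generating function of an occupation time. Its large deviations on $\mathbb Z^d$ were established by Landim~\cite{Landim} and by Chang, Landim and Lee~\cite{CLL}, who found a squared-arcsine rate function in $d=2$. Macroscopic fluctuation theory gives the electrostatic description of survival probabilities and the static sine-Gordon equation~\cite{MVK,AKM}. Independence of geometry is familiar from current fluctuations~\cite{ABDS}. The answer in our real-field step, Section~\ref{sec:real}, is therefore the expected one.

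The LSFF needs imaginary $h$. There \eqref{eq:FK} is exponentially small because of cancellations, and a large deviation principle does not determine its size. We overcome this with the Lee--Yang theorem for ferromagnets of Asano and of Suzuki and Fisher~\cite{Asano,SF}. The LSFF lies exactly on the line of zeros, and potential theory recovers its modulus on that line. A link between Lee--Yang zeros and decoherence was observed for a static Ising bath in~\cite{WL}.

The physical mechanism at strong coupling is the formation of an empty or completely filled region. Such voids are known to make local correlation functions decay subexponentially~\cite{MJKG,MJG,2d}. Those works concern a single evolution. To our knowledge, the exact rates, the transition and the separation from the echo obtained here are new.

\section{A Nonperturbative Formula for the Loschmidt Spectral Form Factor}\label{sec:formula}

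In this section and the next, $\partial$ is nonempty. For a real function $y$ on $\Lambda$, let $\nabla_by=y_x-y_{x'}$ on an edge $b=xx'$, and $\nabla_by=\sqrt2\,y_x$ on a leak at $x$. Put
\[
\cD(y,y')=\sum_b\nabla_by\,\nabla_by'=\langle y,\sL y'\rangle,\qquad \cD(y)=\cD(y,y).
\]
Then $\sL$ is the Laplacian of a network of unit resistors in which each leak is grounded through a resistance $1/2$. For $h\ge0$ define the action
\begin{equation}
\cS_h(y)=\frac14\cD(y)+\frac12\sum_xh_x(1-\sin y_x),\qquad y\in[0,\pi/2]^\Lambda .
\end{equation}
It is strictly convex. The derivative $\partial\cS_h/\partial y_x$ is nonpositive on the face $y_x=0$ and nonnegative on the face $y_x=\pi/2$. The minimizer therefore solves
\begin{equation}\label{eq:SG}
\sL y=h\cos y .
\end{equation}

Consider a sequence of graphs with $|\Lambda|\to\infty$, each carrying a fixed number $r$ of profiles $v^1,\dots,v^r\ge0$. Write $g\cdot v=\sum_jg_jv^j$ and $m=\sum_{j,x}v^j_x>0$. A potential of mixed sign is covered by taking its positive and negative parts as two profiles. We assume \emph{slow variation}:
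\begin{equation}\label{eq:slow}
\text{for each }g\in(0,\infty)^r,\text{ the minimizer of }\cS_{g\cdot v}\text{ satisfies }\max_b|\nabla_by|\to0 .
\end{equation}

This holds for the boxes $\{1,\dots,L\}^d$ with leaks at all boundary sites, provided $\max_{j,x}v^j_x\to0$. Indeed, if it failed we could center at a link with $|\nabla_by|\ge c$ and take a local limit. The result is a bounded solution of $\sL y=0$, with a nonzero gradient, on a product of lines and half-lines. On $\mathbb Z^d$ this contradicts Liouville's theorem. If a half-line is present, the random walk is almost surely killed at a leak, so the solution is zero.

The functions $m^{-1}\min\cS_{g\cdot v}$ are uniformly Lipschitz in $g$ and vanish at $g=0$. They always converge along a subsequence.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:slow}, that $tm/|\Lambda|\to\infty$, and that $m^{-1}\min\cS_{g\cdot v}\to\Phi(g)$ on $(0,\infty)^r$. Then $\Phi$ extends analytically to the region where all $\re g_j>0$. The limit
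\[
\varphi(\gamma)=\lim_{\delta\downarrow0}\re\Phi(\delta+i\gamma)\in[0,\infty]
\]
exists for each $\gamma\in\mathbb R^r$, where $\delta$ is added to every component. For both $\cZ=\cK$ and $\cZ=\cA$,
\begin{equation}\label{eq:main}
-\frac1{tm}\log|\cZ(i\gamma\cdot v)|\longrightarrow\varphi(\gamma)\qquad\text{in }L^1_{\rm loc}(\mathbb R^r).
\end{equation}
At every fixed $\gamma$, the lower limit of the left side is at least $\varphi(\gamma)$.
\end{theorem}

For example, a smooth profile $v_x=L^{-2}f(x/L)$ in a box has $m\asymp L^{d-2}$. The condition on time is then $t\gg L^2$, and $L^2$ is the Thouless time. The proof occupies the next three subsections.

\subsection{Real Fields}\label{sec:real}

For $h\ge0$ let $E(h)$ be the lowest eigenvalue of $\sH+n(h)$. Then
\begin{equation}\label{eq:ZE}
|\log\cZ(h)+tE(h)|\le|\Lambda|\log2 .
\end{equation}
For $\cK$ this follows by counting eigenvalues, since $E(0)=0$. For $\cA$, use that a nonnegative normalized ground state has overlap at least $2^{-|\Lambda|/2}$ with $|+\rangle$.

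Take the product state with nonnegative amplitudes and $\langle n_x\rangle=\frac12(1-\sin y_x)$. Its energy is $\sin^2(\nabla_by/2)$ on an edge and $1-\cos y_x$ on a leak. Each is at most $\frac14(\nabla_by)^2$, so
\begin{equation}\label{eq:upper}
E(h)\le\min\cS_h .
\end{equation}

For the lower bound we convert densities to angles. Define
\[
Y_\delta(\rho)=\Big|\int_{1/2}^\rho\frac{2\,ds}{\sqrt{4s(1-s)+\delta}}\Big| .
\]
Then $Y_0(\rho)=\arcsin|1-2\rho|$, and $0\le Y_0-Y_\delta\le\omega_\delta$ on $[0,1]$ for constants $\omega_\delta$ that tend to zero with $\delta$. The next lemma is a form of the one-block estimate~\cite{GPV}.

\begin{lemma}\label{lem:energy}
For each $\delta\in(0,1)$ there is $C=C(\delta,\Delta)$ such that the following holds when $|\Lambda|\ge C$. Let $\psi$ be a complex unit vector, and put $\cE=\langle\psi,\sH\psi\rangle$, $\rho_x=\langle\psi,n_x\psi\rangle$ and $Y_x=Y_\delta(\rho_x)$. For every real function $y$,
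\begin{equation}\label{eq:dual}
\big(1+\delta+C\max_b|\nabla_by|\big)\,\cE\ \ge\ \tfrac12\cD(y,Y)-\tfrac14\cD(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $e_b=\langle\psi,\sH_b\psi\rangle\ge0$. We show that all but $C\cE$ links satisfy
\begin{equation}\label{eq:link}
(1+\delta)e_b\ge\tfrac14(\nabla_bY)^2 .
\end{equation}
This suffices, because $\frac12\nabla_by\nabla_bY-\frac14(\nabla_by)^2$ is bounded both by $\frac14(\nabla_bY)^2$ and by $2|\nabla_by|$.

Let $k=\lceil4/\delta\rceil$, and let $\theta>0$ be small depending on $\delta$. For each edge $b$ choose a connected set $B_b$ of $k$ sites containing it. Call $b$ good if every edge $b'$ inside $B_b$ has $e_{b'}\le\theta$. Call a leak good if $e_b\le\theta$. At most $\cE/\theta$ links have energy above $\theta$, and each lies in a bounded number of the sets $B_b$. So at most $C\cE$ links fail to be good.

For a leak at $x$, the triangle inequality gives $e_b\ge(\sqrt{\rho_x}-\sqrt{1-\rho_x})^2=1-\cos Y_0(\rho_x)$. This implies \eqref{eq:link} when $e_b\le\theta$ and $\theta$ is small.

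For an edge $b=xx'$, let $p_{10}$ and $p_{01}$ be the probabilities under $|\psi|^2$ of the two configurations with $n_x\ne n_{x'}$, and let $p$ be their sum. If $p=0$ then $\nabla_bY=0$. Otherwise the triangle inequality gives
\begin{equation}\label{eq:edge}
e_b=\tfrac12\|\psi-S_b\psi\|^2\ge(\sqrt{p_{10}}-\sqrt{p_{01}})^2\ge\frac{(\rho_x-\rho_{x'})^2}{2p}.
\end{equation}
Suppose $b$ is good. Any permutation of $B_b$ is a product of at most $k^2$ exchanges along its edges, so it changes the probability of any event by at most $\kappa=2k^2\sqrt{2\theta}$. Let $\bar n$ be the average charge in $B_b$. Since $2\bar n(1-\bar n)=k^{-2}\sum_{z,z'\in B_b}\mathbf 1(n_z\ne n_{z'})$, concavity gives
\[
p-\kappa-\frac1k\le\langle2\bar n(1-\bar n)\rangle\le2\langle\bar n\rangle(1-\langle\bar n\rangle)\le2\rho_x(1-\rho_x)+2\kappa .
\]
Also $|\rho_x-\rho_{x'}|\le\kappa$. If $\kappa\le\delta/20$, it follows that $2p\le4s(1-s)+\delta$ for all $s$ between $\rho_x$ and $\rho_{x'}$. Together with \eqref{eq:edge} this proves \eqref{eq:link}.
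\end{proof}

Now let $h=g\cdot v$ with $g\in(0,\infty)^r$. Let $\psi$ be the ground state and $y$ the minimizer of $\cS_h$. By \eqref{eq:upper}, $\cE\le E(h)=O(m)$. We use \eqref{eq:dual}, the equation \eqref{eq:SG}, and the two inequalities
\[
\rho_x\ge\tfrac12(1-\sin Y_x-\omega_\delta),\qquad \sin Y_x\le\sin y_x+(Y_x-y_x)\cos y_x .
\]
Up to an error $O(\delta+\omega_\delta)m+o(m)$, they give
\begin{align*}
E(h)&\ge\frac12\sum_xh_x(Y_x\cos y_x+1-\sin Y_x)-\frac14\cD(y)\\
&\ge\frac12\sum_xh_x(y_x\cos y_x+1-\sin y_x)-\frac14\cD(y)=\cS_h(y).
\end{align*}
Letting $\delta\to0$ and using \eqref{eq:ZE} and \eqref{eq:upper}, we obtain
\begin{equation}\label{eq:reallimit}
-\frac1{tm}\log\cZ(g\cdot v)\to\Phi(g),\qquad g\in(0,\infty)^r .
\end{equation}

\subsection{Lee--Yang Zeros}

The following is the Lee--Yang theorem of~\cite{Asano,SF} in the form we need. We include Asano's short argument in order to cover the leaks and the echo.

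\begin{lemma}\label{lem:LY}
If all $\re g_j>0$, then $\cZ(g\cdot v)\ne0$.
\end{lemma}

\begin{proof}
To a tensor $X$ with indices $a_i\in\{0,1\}$ associate the polynomial $\sum_aX_a\prod_iz_i^{a_i}$. Call $X$ stable if this polynomial has no zero in the closed unit polydisc. Tensor products preserve stability. So does contracting two indices. Indeed, if $A+Bz+Cz'+Dzz'$ has no zero in the closed bidisc, then setting $z=z'$ shows that $|D|<|A|$, so $A+D\neq0$.

Let $0<\tau<1/2$. We claim that the polynomial of $1-\tau\sH_b$ has no zero in the open polydisc. For a leak it is proportional to $1+cz+z'(z+c)$ with $c=\tau/(1-\tau)<1$, and $|z+c|<|1+cz|$. For an edge it is
\[
(1-\tau)(1+z_1z_1')(1+z_2z_2')+\tau(1+z_1z_2')(1+z_2z_1').
\]
A zero would give $(1-\tau)\mu(z_1)+\tau\mu(z_2)=0$, where $\mu(z)=(1+zz_1')/(1+zz_2')$. But $\mu$ maps the unit disc to a convex set that omits $0$.

Suppose first that $\re h_x>0$ at every site. In a Trotter approximation to $e^{-t(\sH+n(h))}$, share each factor $e^{-\tau h_xn_x}$ equally among the legs at $x$ of the operators $1-\tau\sH_b$. These operators become stable tensors. The vector $(1,\zeta)$ is stable for $0<\zeta<1$. Hence the approximations to the trace and to the echo do not vanish.

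Let $\zeta\to1$ and $\tau\to0$. Then take $h=g\cdot v+\delta$ and let $\delta\downarrow0$. Each limit is positive for real fields, so by Hurwitz's theorem it has no zeros.
\end{proof}

\subsection{Moving to Imaginary Fields}

By Lemma~\ref{lem:LY} and \eqref{eq:FK}, the left side of \eqref{eq:reallimit} extends to an analytic function with nonnegative real part on the product of right half-planes. By Vitali's theorem it converges there locally uniformly, and the limit extends $\Phi$. It remains to reach the boundary. Put
\[
u(g)=-\frac1{tm}\log|\cZ(g\cdot v)| .
\]

Fix $\gamma\in\mathbb R^r$ and consider $f(s)=\cZ((s+i\gamma)\cdot v)$, an entire function of exponential type. Flipping all qubits gives $\cZ(-h)=e^{t\sum_xh_x}\cZ(h)$, and $\cZ(\bar h)=\overline{\cZ(h)}$. So $|f(s)|e^{tm\re s/2}$ is even in $\re s$, and all zeros of $f$ are purely imaginary.

In the Hadamard product for $f$, the factor belonging to each zero has a modulus that is even in $\re s$ and increasing in $|\re s|$. Evenness then forces the exponential prefactor to depend on $\re s$ through $e^{-tm\re s/2}$. We conclude that
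\begin{equation}\label{eq:mono}
\delta\mapsto u(\delta+i\gamma)-\delta/2\quad\text{is nonincreasing on }[0,\infty).
\end{equation}
For $\delta>0$ this property passes to $\re\Phi$, so $\varphi$ exists. The inequality $u(i\gamma)\ge u(\delta+i\gamma)-\delta/2$ gives the last assertion of the theorem.

The function $f$ is bounded by one and zero-free in the right half-plane, and it is analytic across the boundary. The Poisson representation therefore has no singular part:
\begin{equation}\label{eq:poisson}
u(a+i\gamma)=ca+\int u(i\gamma+i\sigma)\,P_a(d\sigma),\qquad a>0 .
\end{equation}
The constant $c\ge0$ is unchanged when $\gamma$ is shifted along $(1,\dots,1)$. Since $P_1*P_\delta=P_{1+\delta}$,
\[
\int\big[u(i\gamma+i\sigma)-u(\delta+i\gamma+i\sigma)\big]P_1(d\sigma)=u(1+i\gamma)-u(1+\delta+i\gamma)\le\delta\,u(1+i\gamma).
\]
The last step is Harnack's inequality. By \eqref{eq:mono} the integrand is at least $-\delta/2$, so the integral of its absolute value is at most $\delta(1+u(1+i\gamma))$.

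Now $u(1+i\gamma)$ is bounded on compact sets, uniformly along the sequence. Integrating over $\gamma$, we get for every compact $G\subset\mathbb R^r$
\[
\int_G|u(i\gamma)-u(\delta+i\gamma)|\,d\gamma\le C_G\,\delta .
\]
Applying this with two values of $\delta$, passing to the limit, and using Fatou's lemma gives the same bound for $\varphi(\gamma)-\re\Phi(\delta+i\gamma)$. At fixed $\delta>0$ we have uniform convergence on $G$. Letting $\delta\to0$ proves \eqref{eq:main}, and with it Theorem~\ref{thm:general}. \qed

\section{The Loschmidt SFF for a Single Defect}\label{sec:defect}

Let the potential have strength $\epsilon\in\mathbb R$ at one site $o$ and vanish elsewhere. Define
\begin{equation}
R=(\sL^{-1})_{oo},\qquad\Gamma(\epsilon)=-\frac1t\log|\cZ(i\epsilon\mathbf 1_o)| .
\end{equation}
The number $R$ is the effective resistance from $o$ to ground. The stationary autocovariance of $n_o$ is $\frac14(e^{-s\sL})_{oo}$, so the second-order formula of~\cite{WS} predicts $\Gamma=\epsilon^2R/4$. Our $\epsilon$ is the full difference between the two evolutions, and is twice theirs.

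To state the exact answer, let $\beta_c>0$ solve $\beta_c\tanh\beta_c=1$. Let $(\alpha,\beta)$ run first along the segment $\alpha=0$, $0\le\beta\le\beta_c$, and then along the arc $\beta\tanh\beta=\alpha\cot\alpha$ with $0<\alpha<\pi/2$ and $\beta>0$. Define even functions $\varphi$ and $\nu$ parametrically by
\begin{equation}\label{eq:param}
|\gamma|=\frac{\beta}{\cos\alpha\cosh\beta},\qquad
\varphi(\gamma)=\frac{\alpha^2-\beta^2}4+\frac{\beta\tanh\beta}2,\qquad
\nu(\gamma)=\frac{\sin\alpha\cosh\beta}{2\pi}.
\end{equation}
The two pieces meet at $\gamma_c=\beta_c/\cosh\beta_c=0.6627\ldots$. For $g>0$ put
\begin{equation}\label{eq:Phi}
\Phi(g)=\min_{0\le y\le\pi/2}\Big[\frac{y^2}4+\frac g2(1-\sin y)\Big].
\end{equation}
Both $\varphi$ and $\Phi$ tend to $\pi^2/16$ at infinity.

\begin{theorem}\label{thm:defect}
Take any sequence of connected graphs with leaks and degrees at most $\Delta$, with defects such that $R\to\infty$, and times such that $t/(R|\Lambda|)\to\infty$. The following hold for both $\cZ=\cK$ and $\cZ=\cA$.
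\begin{enumerate}
\item[(a)] $R\,\Gamma(\gamma/R)\to\varphi(\gamma)$ in $L^1_{\rm loc}(\mathbb R)$.
\item[(b)] For each bounded interval $I$, the number of zeros of $\cZ(i\epsilon\mathbf 1_o)$ with $\epsilon R\in I$, counted with multiplicity, is $\frac tR\big(\int_I\nu+o(1)\big)$. The density $\nu$ vanishes exactly for $|\gamma|\le\gamma_c$.
\item[(c)] $R\int\Gamma\,dP_a-\Phi(aR)\to0$ uniformly in $a>0$.
\item[(d)] For any sequence of positive numbers $a$ with $a\sqrt R\to\infty$, in particular for constant $a$,
\[
\liminf\ \inf_{|\epsilon|\ge a}R\,\Gamma(\epsilon)\ge\frac{\pi^2}{16}
\qquad\text{and}\qquad
\int\Big|R\,\Gamma(\epsilon)-\frac{\pi^2}{16}\Big|\,P_a(d\epsilon)\to0 .
\]
\end{enumerate}
\end{theorem}

\subsection{Exact Evaluation of the Scaling Function}

We first prove (a) and (b). Let $\chi=\sL^{-1}\mathbf 1_o/R$. This is the voltage produced by a current $1/R$ entering at $o$. No link carries more than the total current, so
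\begin{equation}\label{eq:chi}
0\le\chi\le\chi_o=1,\qquad|\nabla_b\chi|\le1/R,\qquad\cD(\chi,Y)=Y_o/R\ \text{ for all }Y .
\end{equation}
Also $R\le|\Lambda|$, so $|\Lambda|\to\infty$.

Take $r=1$ and $v=\mathbf 1_o/R$, so that $m=1/R$. The minimizer of $\cS_{gv}$ is $y\chi$, where the number $y\in(0,\pi/2)$ solves
\begin{equation}\label{eq:kepler}
y=g\cos y .
\end{equation}
Thus \eqref{eq:slow} holds, and $m^{-1}\min\cS_{gv}$ equals \eqref{eq:Phi} on every graph. Equation~\eqref{eq:kepler} is Kepler's equation at mean anomaly $\pi/2$ and eccentricity $g$. The number $\gamma_c$ is the Laplace limit of celestial mechanics.

To continue $\Phi$, write $y=\alpha+i\beta$ with $0<\alpha<\pi/2$. The real part of $y/\cos y$ has the sign of $\alpha\cos\alpha\cosh\beta-\beta\sin\alpha\sinh\beta$. It is therefore positive on the Jordan domain
\[
\Omega=\{\alpha+i\beta:\ 0<\alpha<\pi/2,\ \ \beta\tanh\beta<\alpha\cot\alpha\},
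\]
and it vanishes on $\partial\Omega$ away from the pole at $\pi/2$. So $y\mapsto y/\cos y$ is a proper map from $\Omega$ to the right half-plane. Its degree is one, because large values are taken only near this simple pole. The inverse $y(g)$ is therefore conformal and extends to a homeomorphism of the boundaries. We obtain
\[
\Phi(g)=\frac{y^2}4+\frac g2(1-\sin y),\qquad\Phi'(g)=\frac{1-\sin y}2 .
\]
At $g=i\gamma$, the imaginary part of \eqref{eq:kepler} reads $\beta=\gamma\cos\alpha\cosh\beta$. Substituting this shows that $\re\Phi(i\gamma)$ is the function $\varphi$ in \eqref{eq:param}. Part (a) now follows from Theorem~\ref{thm:general}.

For (b), consider the subharmonic functions $\frac Rt\log|\cZ(gv)|+\frac12\re g$ on $\mathbb C$. They are even in $\re g$ and bounded above by $\frac12|\re g|$. In the right half-plane they converge to $\frac12\re g-\re\Phi(g)$. By the compactness theorem for subharmonic functions~\cite[Theorem 4.1.9]{Hor}, they converge in $L^1_{\rm loc}(\mathbb C)$ to the even extension of this limit.

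Apply $1/(2\pi)$ times the Laplacian. Before the limit this gives $R/t$ times the counting measure of the zeros. In the limit it gives a measure on the imaginary axis with density $\frac1\pi(\frac12-\re\Phi'(i\gamma))=\nu(\gamma)$. This proves (b).

On the segment, $\varphi'(\gamma)=\frac12\sinh\beta$, and $d\gamma/d\beta$ has a simple zero at $\beta_c$. So $\varphi'$ has a square-root singularity at $\gamma_c$, where the density of zeros becomes positive.

\subsection{Strong Defects}

We now prove (c) and (d). Apply Lemma~\ref{lem:energy} with the function $Y_o\chi$, use \eqref{eq:chi}, and let $\delta\to0$ slowly. Uniformly over unit vectors $\psi$,
\begin{equation}\label{eq:cost}
R\,\langle\psi,\sH\psi\rangle\ge\tfrac14\big(\arcsin|1-2\rho_o|\big)^2-o(1).
\end{equation}
Together with \eqref{eq:upper}, this gives $R\,E(a\mathbf 1_o)=\Phi(aR)+o(1)$ uniformly in $a>0$.

By \eqref{eq:ZE}, $\cZ(a\mathbf 1_o)$ stays bounded away from zero as $a\to\infty$ on a given graph. Hence $c=0$ in \eqref{eq:poisson}, and we have the exact identity
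\begin{equation}\label{eq:dispersion}
\int\Gamma(\epsilon)\,P_a(d\epsilon)=-\frac1t\log\cZ(a\mathbf 1_o).
\end{equation}
Another use of \eqref{eq:ZE} proves (c).

For (d) we use a theorem of Wei~\cite[Theorem 1.3]{Wei}. If a matrix $A$ satisfies $\re\langle\psi,A\psi\rangle\ge0$ for all $\psi$, then
\[
\|e^{-tA}\|\le e^{\pi/2-t\Psi}\quad(t\ge0),\qquad\Psi=\inf_{\lambda\in\mathbb R,\ \|\psi\|=1}\|(A-i\lambda)\psi\| .
\]
Take $A=\sH+i\epsilon n_o$. Suppose that $\xi=(A-i\lambda)\psi$ has $\|\xi\|\le1/R$. Then $\cE=\re\langle\psi,\xi\rangle\le\|\xi\|$, and
\[
\langle(n_o-\rho_o)\psi,\xi\rangle=\sum_b\langle(n_o-\rho_o)\psi,\sH_b\psi\rangle+i\epsilon\rho_o(1-\rho_o).
\]
Links away from $o$ commute with $n_o$ and contribute real terms. There are at most $\Delta+1$ other links, and $\|\sH_b\psi\|^2=2e_b$. Taking imaginary parts gives
\[
|\epsilon|\,\rho_o(1-\rho_o)\le\frac1R+\sqrt{\frac{2(\Delta+1)}R}.
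\]
If $|\epsilon|\sqrt R\to\infty$, the defect site is therefore almost empty or almost full. Now \eqref{eq:cost} gives $R\|\xi\|\ge R\cE\ge\pi^2/16-o(1)$. Since $\pi^2/16<1$, this bound also holds when $\|\xi\|>1/R$. Hence, for all $t\ge0$ and uniformly in $|\epsilon|\ge a$,
\begin{equation}\label{eq:semigroup}
\|e^{-t(\sH+i\epsilon n_o)}\|\le\exp\Big[\frac\pi2-\Big(\frac{\pi^2}{16}-o(1)\Big)\frac tR\Big].
\end{equation}
The echo is bounded by this norm, and $|\cK|$ is bounded by $2^{|\Lambda|}$ times it. This proves the first claim of (d).

For the second, apply the first with $a'$ in place of $a$, where $R^{-1/2}\ll a'\ll a$. Since $\Gamma\ge0$ and $P_a([-a',a'])\to0$, the negative part of $R\Gamma-\pi^2/16$ tends to zero in $L^1(P_a)$. By (c) its mean tends to zero as well. This completes the proof of Theorem~\ref{thm:defect}. \qed

\subsection{How Much Does One Defect Do?}

Take the chain $\{1,\dots,L\}$ with leaks at both ends, and put the defect at site $x_0+\frac12$. Then $R$ is exactly \eqref{eq:R1d}. For a defect far from both ends, and in the sense of Theorem~\ref{thm:defect},
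\begin{equation}
\Gamma\simeq\frac{\epsilon^2}4\,\frac{x_0(L-x_0)}L\quad(\epsilon R\text{ small}),\qquad\qquad
\Gamma\simeq\frac{\pi^2}{16}\,\frac L{x_0(L-x_0)}\quad(\epsilon\text{ of order one}).
\end{equation}
At the center of an $L\times L$ square with a leaky boundary, $R=\frac1{2\pi}\log L+O(1)$, and the second rate becomes $\pi^3/(8\log L)$.

In these geometries a fixed defect becomes less effective as the system grows, and making it stronger does not help. Histories in which the defect site stays empty, or stays full, all acquire the same phase. Diffusion destroys them only at a rate of order $1/R$.

\section{The Loschmidt SFF Before the Thouless Time}\label{sec:early}

So far the LSFF and the echo have had the same rate. This fails when the thermodynamic limit is taken first.

\begin{theorem}\label{thm:early}
Let $\Lambda=(\mathbb Z/L)^d$ with $d\in\{1,2\}$, $L$ even and no leaks, and restrict to total charge $|\Lambda|/2$. There are constants $C,c,t_0>0$ such that, for $t\ge t_0$,
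\begin{equation}\label{eq:power}
\limsup_{L\to\infty}\ \sup_{a>0}\int-\log|\cK(i\epsilon\mathbf 1_o)|\,P_a(d\epsilon)\le C\log t .
\end{equation}
On the other hand, for each $\epsilon_0>0$ and all sufficiently large $t$,
\begin{equation}\label{eq:stretched}
\limsup_{L\to\infty}\ \sup_{|\epsilon|\ge\epsilon_0}|\cA(i\epsilon\mathbf 1_o)|\le e^{-ct^{1/3}}.
\end{equation}
\end{theorem}

By Markov's inequality, $|\cK|\ge t^{-C/\eta}$ outside a set of strengths of $P_a$-measure at most $\eta+o(1)$, for any $\eta>0$. The reason for the difference is the $SU(2)$ symmetry of $\sH$. In the trace, a large void is a rotation of a typical ferromagnetic domain and costs little. In the echo it must be found in an infinite-temperature configuration.

\subsection{A Lower Bound for the Form Factor}

Write $\langle\cdot\rangle$ for the Gibbs state of $\sH$ at inverse temperature $t$ in the half-filled sector. The function $h\mapsto\cK(h\mathbf 1_o)$ is bounded and analytic in the right half-plane. By subharmonicity, the integral in \eqref{eq:power} is at most $-\log\cK(a\mathbf 1_o)$. We bound this in four steps.

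\emph{Step 1: a variational bound.} Let $W$ be a diagonal operator with $0\le W\le1$ and $Wn_o=0$. With $W^b=S_bWS_b$,
\[
W\sH W=\tfrac12(W^2\sH+\sH W^2)+Q,\qquad Q=\tfrac12\sum_b(W-W^b)^2S_b\le\tfrac12\sum_b(W-W^b)^2 .
\]
Let $\psi_i$ be an orthonormal eigenbasis of $\sH$ in the sector, with energies $E_i$. Jensen's inequality gives
\[
\tr e^{-t(\sH+an_o)}\ge\sum_i\langle W\psi_i,e^{-t(\sH+an_o)}W\psi_i\rangle
\ge\sum_i\|W\psi_i\|^2\exp\Big(-tE_i-t\frac{\langle\psi_i,Q\psi_i\rangle}{\|W\psi_i\|^2}\Big).
\]
Terms with $W\psi_i=0$ have $\langle\psi_i,Q\psi_i\rangle=0$ and are omitted. A second use of Jensen's inequality yields
\begin{equation}\label{eq:var}
\cK(a\mathbf 1_o)\ge\langle W^2\rangle\exp\big(-t\langle Q\rangle/\langle W^2\rangle\big).
\end{equation}
Our $W$ will be local and independent of $L$ and $a$. It is thus enough to bound the right side in an arbitrary limit state as $L\to\infty$, which we again denote by $\langle\cdot\rangle$.

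\emph{Step 2: symmetry of the limit.} Each $SU(2)$ multiplet meets the half-filled sector in one state and has dimension at most $|\Lambda|+1$. The restricted and unrestricted partition functions therefore differ by a factor of at most $|\Lambda|+1$. By subadditivity of entropy, the limit state is a translation-invariant minimizer of the free energy density.

For finite-range interactions, such a minimizer is a KMS state~\cite[Section 6.2]{BR}. In $d\le2$, every KMS state is invariant under a connected compact Lie group of on-site symmetries~\cite{FP}. So the limit state is $SU(2)$ invariant.

For a set $B$ of $k$ sites, write its total spin as $k/2-j_B$. Invariance implies that, given $j_B=j$, the charge $N_B$ in $B$ is uniform on $\{j,\dots,k-j\}$. Hence
\begin{equation}\label{eq:uniform}
\mathbb P(N_B=0)=\frac{\mathbb P(j_B=0)}{k+1},\qquad\langle e^{-N_B/4}\rangle\le\frac Ck .
\end{equation}

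\emph{Step 3: large domains.} We use an inequality from~\cite{CGS}. Let $B$ be a box of side $s$, and let $\sH(B)$ be the sum of $\sH_b$ over its edges. Then
\begin{equation}\label{eq:gap}
j_B\le C_1s^2\,\sH(B).
\end{equation}
To see this, note that $\sum_{\{x,x'\}\subset B}(1-S_{xx'})=j_B(k+1-j_B)\ge kj_B/2$. Along a path $p$ from $x$ to $x'$, the triangle inequality gives $1-S_{xx'}\le4|p|\sum_{b\in p}\sH_b$. With coordinate paths each edge is used $O(s^{d+1})$ times, and \eqref{eq:gap} follows.

Choose $s=\lfloor(t/(2C_1\log t))^{1/2}\rfloor$, so that $k=s^d\le t$ for large $t$. The space $\{j_B=j\}$ has dimension at most $(k+1)\binom kj$, so
\[
\tr e^{-t\sH(B)/2}\le(k+1)(1+1/t)^k\le e(t+1).
\]
Let $Z(t)\ge1$ be the partition function of the sector. Convexity gives $\langle\sH\rangle\le\frac2t\log Z(t/2)$ on the torus. To bound $Z(t/2)$, remove the restriction on charge and delete edges so as to cut the torus into boxes of side $s$, leaving $o(|\Lambda|)$ isolated sites. Both operations increase the trace. By translation invariance, in the limit state every edge has
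\[
\langle\sH_b\rangle\le\frac{C\log t}{t\,s^d}\le Cs^{-d-2}.
\]

Now put $o=0$ and $B=\{|x|_\infty\le\ell\}$, where $\ell=\lfloor c_0s\rfloor$. By \eqref{eq:gap}, $\langle j_B\rangle\le C(\ell/s)^{d+2}\le\frac12$ if $c_0$ is small. So \eqref{eq:uniform} gives
\begin{equation}\label{eq:void}
\mathbb P(N_B=0)\ge c\,\ell^{-d},\qquad\ell^2\asymp t/\log t .
\end{equation}

\emph{Step 4: the trial operator.} Let
\[
\phi_x=(1-|x|_\infty/\ell)_+^2,\qquad W=\prod_x(1-\phi_xn_x).
\]
Then $Wn_o=0$, and $\langle W^2\rangle\ge c\,\ell^{-d}$ by \eqref{eq:void}.

The difference $W-W^b$ vanishes unless $b$ lies in $B$ and exactly one endpoint $z$ of $b$ is occupied. In that case $|W-W^b|\le|\nabla_b\phi|\,e^{1-n(\phi)}$. Since $\sqrt\phi$ is $1/\ell$-Lipschitz, $(\nabla_b\phi)^2\le8\phi_z\ell^{-2}+2\ell^{-4}$. As $B$ has $O(\ell^2)$ edges,
\[
Q\le C\ell^{-2}\,(n(\phi)+1)\,e^{-2n(\phi)}\le C\ell^{-2}e^{-N_{B'}/4},\qquad B'=\{|x|_\infty\le\ell/2\}.
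\]
By \eqref{eq:uniform}, $\langle Q\rangle\le C\ell^{-2-d}$. The right side of \eqref{eq:var} is therefore at least $c\,\ell^{-d}e^{-Ct/\ell^2}\ge t^{-C'}$. This proves \eqref{eq:power}.

\subsection{An Upper Bound for the Echo}

We compare the torus with the box of radius $\ell=\lfloor t^{2/3}\rfloor$ around $o$, with leaks on its boundary. Run the two stationary exclusion processes with the same exchange clocks inside the box. As $L\to\infty$, their initial configurations in the box can be made to agree with probability tending to one.

The two histories of $n_o$ then agree unless the content of $o$, traced backwards from some exchange at $o$, reaches the boundary. The expected number of such exchanges is $2dt$, and each backward path is a simple random walk. By \eqref{eq:FK}, the two echoes differ by at most $Cte^{-c\ell^2/t}+o(1)$, uniformly in $\epsilon$.

The resistance of the box tends to infinity with $t$ and is at most $\ell+1$. For large $t$ and $|\epsilon|\ge\epsilon_0$, inequality \eqref{eq:semigroup} bounds its echo by $e^{\pi/2-t/(2\ell+2)}$. Adding the two bounds proves \eqref{eq:stretched}, and with it Theorem~\ref{thm:early}. \qed

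\section{Conclusion and Discussion}\label{sec:conclusion}

In the large-$q$, continuous-time model, the infrared divergence found in~\cite{WS} marks a crossover at $\epsilon R\sim1$. With leaks and at late times, the LSFF and the echo share a decay rate that depends on the geometry only through $R$. It agrees with perturbation theory for small $\epsilon R$, passes through a Lee--Yang edge, and saturates at $\pi^2/(16R)$. On half-filled tori in $d\le2$ before the Thouless time, the echo no longer determines the LSFF.

Some questions remain within the model. For $R^{-1}\ll|\epsilon|\lesssim R^{-1/2}$ we have proved only the averaged statement (c) of Theorem~\ref{thm:defect}. Part (b) does not exclude $o(t/R)$ zeros below $\gamma_c$. The bounds of Theorem~\ref{thm:early} are one-sided, and we do not claim that their exponents are sharp.

The larger question is what survives at finite $q$, or when the conserved quantity is energy. Our proofs do not address either case. Voids are present in such systems too~\cite{MJKG}, so we expect some form of saturation to persist, with a rate that depends on transport at low density.

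\appendix
\section{More Details on the Large-$q$ Limit}\label{app:q}

We prove Proposition~\ref{prop:q}, following~\cite{CDC}. Expand in periodic charge histories $\omega:\mathbb Z/T\to\{0,1\}^\Lambda$:
\[
\tr U_j^T=\sum_\omega a_j(\omega)X(\omega),\qquad
a_1(\omega)=\prod_s\langle\omega_{s+1}|e^{-i\sqrt\tau J}|\omega_s\rangle,\qquad
a_2(\omega)=a_1(\omega)\,e^{-i\tau\sum_s\epsilon\cdot\omega_s}.
\]
Here $X(\omega)$ is the trace over the $q$-level systems of the gates selected by $\omega$.

Apply the Weingarten formula~\cite{CS} to the average of $X(\omega)X(\omega')^*$. For each edge $b$ it gives a sum over two permutations $\pi_b,\pi_b'$ of the times, which pair the outputs and the inputs of the gates respectively. Both must match the charges of $\omega$ and $\omega'$ on $b$. The weight is $q^{-2T}(\mathbf 1(\pi_b=\pi_b')+o(1))$.

If the graph has $N_e$ edges, then $X(\omega)$ contains $2TN_e$ summed indices, and these determine the indices of $X(\omega')^*$. A term survives as $q\to\infty$ exactly when $\pi_b=\pi_b'$ for all $b$ and the pairings identify no two indices of $X(\omega)$. It then contributes one.

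Each index is an output of one gate and an input of the next gate on the same site. Absence of identifications means that both pairings send it to the same partner. Within a period, this forces edges that share a site to have the same permutation. By connectedness there is a single permutation $\pi$. Between periods, it forces $\pi(s+1)=\pi(s)+1$. The limiting average is thus the number of cyclic shifts taking $\omega$ to $\omega'$, and
\[
\LSFF(T)\to T\,\tr\big(Me^{-i\tau n(\epsilon)}\big)^T,\qquad M_{nn'}=|\langle n|e^{-i\sqrt\tau J}|n'\rangle|^2 .
\]

For a product of several traces, the same count requires $\pi$ to map whole time circles to whole time circles by shifts. This is Wick's rule, and the Gaussian limit follows by the method of moments.

For the echo the histories are open, with common endpoints. There are $|\Lambda|$ additional indices, compensated by the normalization. The first and last index on each site are shared by the two copies, which forces $\pi$ to be the identity. The limit is $\langle+|(Me^{-i\tau n(\epsilon)})^T|+\rangle$.

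Finally, $M$ is stochastic with off-diagonal entries $\tau|J_{nn'}|^2+o(\tau)$. Hence $M=1-\tau\sH+o(\tau)$, and $(Me^{-i\tau n(\epsilon)})^T\to e^{-t(\sH+in(\epsilon))}$ as $T\to\infty$. If there are no leaks, the histories can be restricted to any charge sector throughout. \qed

\end{document}
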